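\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DP}{D_{\mathrm P}}
\newcommand{\DL}{D_{\mathrm L}}

\title{\bf Minimax Bandit Change-Point Detection for High-Dimensional Data with an Adaptive Number of Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many data streams are monitored with limited resources, it is natural to run a few sensors while the system looks normal and to switch on more when a change seems likely. Zhang and Mei (2023) asked how this should be done. We give a first-order answer for $K$ independent streams with common, known pre- and post-change densities that satisfy a moment condition. Suppose that at least $s$ streams change, that $q$ sensors may be active on average before the change, and that the average run length to false alarm is at least $\gamma\gg K/(qs)$. We prove that the minimax detection delay is asymptotic to
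\[
\frac{bK}{qs}+\frac{\log\gamma}{sI}+(\log^*\gamma-\log^*q)^+
\]
whenever this quantity is of larger order than $\log(eK/s)$. Here $b$ and $I$ are explicit constants and $\log^*$ is the iterated logarithm. This holds for every $s$ under Lorden's criterion, and for $s\to\infty$ under Pollak's. When $s$, $q$ and $\log\gamma$ grow as powers of $K$ and $\gamma\ge K$, we also find the sharp delay in all remaining regimes, apart from boundary values of the exponents. In particular, letting the number of sensors vary can reduce the optimal delay from a power of $K$ to a multiple of $\log K$ at the same in-control cost. One algorithm, which does not know $s$, attains these limits within a factor arbitrarily close to one. It activates extra sensors in proportion to a Shiryaev-Roberts type statistic.
\end{abstract}

\section{Introduction}

In sensor networks, biosurveillance and image-based quality control, the number of data streams is often far larger than the number that one can afford to observe continuously. The scarce resource, such as battery energy or testing effort, is mostly spent during the long period in which nothing happens. A short burst of intensive sampling costs little, provided that such bursts are rare while the system is in control.

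In this work, we study how quickly a change can be detected when the number of active sensors may depend on the data. There are $K$ streams, and at an unknown time an unknown subset of at least $s$ of them changes in distribution. At each time step we may observe any set of streams. Before the change, we may use only $q$ sensors per step on average, and the average run length (ARL) to false alarm must be at least $\gamma$. The question comes from \citet{zhangmei}, whose Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm observes exactly $q$ streams per step. They close by proposing to add sensors when a change appears likely, and by asking for the best adaptive choice of their number.

For fully observed data, the single-stream theory is due to \citet{lorden71}, \citet{pollak} and \citet{moustakides}, and scalable multi-stream procedures were given by \citet{mei} and \citet{xiesiegmund}. The high-dimensional result closest to ours is that of \citet{chan}. For normal mean shifts with $K\to\infty$, he showed that the optimal delay is bounded, logarithmic or polynomial in $K$, according to the sparsity. He found the sharp constant in the logarithmic regime and the exponent in the polynomial regime.

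For a fixed number of sensors, see \citet{liu}, \citet{xu}, \citet{gopalan}, \citet{chaudhuri}, \citet{doss}, and the survey of \citet{halme}. Variable sampling rates for one stream were studied by \citet{assaf}, \citet{assafritov} and \citet{yakir}, who allow a whole sequential test to be run in negligible time. \citet{premkumar} controlled the number of awake sensors by dynamic programming, in a Bayesian model where every sensor sees the change. The closest work on our model is \citet{banerjee}, who treat an unknown affected subset under in-control duty cycle constraints. They obtain first-order optimality results as $\gamma\to\infty$ with $K$ and the duty cycles fixed. In that limit the budget does not enter the leading term of the delay, so the limit cannot tell us how many sensors are needed.

Our contributions are threefold.
\begin{enumerate}
\item[(i)] We obtain the first-order minimax delay with $K$, $s$, $q$ and $\gamma$ all free to vary, provided that it is large compared with $\log(eK/s)$ and that $\gamma\gg K/(qs)$ (Theorem \ref{thm:main}). The delay is the sum of the times needed to find an affected stream, to justify switching on more sensors, and to confirm the change. Under Pollak's criterion, the constant in the first of these terms is established for $s\to\infty$.
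\item[(ii)] When $s$, $q$ and $\log\gamma$ are powers of $K$ and $\gamma\ge K$, we obtain the sharp delay in the logarithmic and bounded regimes, except at boundary exponents (Theorem \ref{thm:log}). Here we also allow a cap on the peak number of sensors, so the result includes both the fixed-number model and the fully observed model. It shows when varying the number of sensors helps, and it gives the smallest budget exponent at which sampling control costs nothing to first order (Corollary \ref{cor:budget}).
\item[(iii)] We propose the Scout-and-Surge (SaS) algorithm, which attains these limits within a factor arbitrarily close to one without knowing $s$. It meets both constraints for all parameter values, with no Monte Carlo calibration (Theorem \ref{thm:feasible}).
\end{enumerate}

Several ingredients are borrowed. Scanning streams with one-sided sequential tests is the quickest search rule of \citet{lai}, and our search constant $b$ is the reciprocal of the $L$-number of \citet{lorden77}. We pool streams with the mixture likelihood ratio of \citet{xiesiegmund} and, as in \citet{zhangmei}, give unobserved data the likelihood ratio one. Our lower bound under Lorden's criterion starts from the CUSUM weighting of \citet{moustakides}. An iterated logarithm also counts the rounds of adaptivity in best-arm identification \citep{agarwal}.

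Section \ref{sec:form} formulates the problem. Section \ref{sec:method} presents the algorithm and the theorems, Section \ref{sec:gauss} specializes them to normal data, and Section \ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

\section{Problem Formulation and Backgrounds}\label{sec:form}

\subsection{Problem Formulation}

Let $X_{k,t}$, $1\le k\le K$, $t\ge1$, be independent. Under $\PP_{\nu,A}$, the variable $X_{k,t}$ has density $f_1$ if $k\in A$ and $t\ge\nu$, and density $f_0$ otherwise. Under $\PP_\infty$ there is no change. The two densities are fixed, known, distinct and mutually absolutely continuous. Put $Z_{k,t}=\log\{f_1(X_{k,t})/f_0(X_{k,t})\}$.

Let $\cF_t$ be generated by the observations taken and the random numbers used up to time $t$. A procedure chooses the sensor layout $S_t\subseteq\{1,\dots,K\}$ from $\cF_{t-1}$ and fresh random numbers, observes $X_{k,t}$ for $k\in S_t$, and raises an alarm at a stopping time $T\ge1$. Given $1\le q\le K$ and $\gamma\ge e$, we call it \emph{feasible} if
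\begin{equation}\label{eq:feas}
\gamma\le\E_\infty T<\infty,\qquad \E_\infty\sum_{t=1}^T|S_t|\le q\,\E_\infty T .
\end{equation}
For an integer $1\le s\le K$, its delays in the senses of Pollak and Lorden are
\begin{align*}
\DP&=\sup_{|A|\ge s}\ \sup_{\nu\ge1}\ \E_{\nu,A}(T-\nu+1\mid T\ge\nu),\\
\DL&=\sup_{|A|\ge s}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\E_{\nu,A}\{(T-\nu+1)^+\mid\cF_{\nu-1}\},
\end{align*}
where $\DP$ involves only those $\nu$ with $\PP_\infty(T\ge\nu)>0$. Let $\DP^*\le\DL^*$ be their infima over feasible procedures. Throughout, we write
\[
p=s/K,\qquad a=\log(eK/s),\qquad L=\log\gamma,\qquad \Delta=(\log^*\gamma-\log^*q)^+ .
\]
Here $\log^*x$ is the number of times that the logarithm must be applied to $x$ to give a value at most $1$.

\subsection{One-Sided Sequential Tests}

For a single stream, let $\PP_0$ and $\PP_1$ denote i.i.d.\ sampling from $f_0$ and $f_1$. Let $Z,Z_1,Z_2,\dots$ be the log-likelihood ratios, $W_n=Z_1+\dots+Z_n$, and $\ell_n=e^{W_n}$. Our standing moment assumption is that
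\begin{equation}\label{eq:moment}
\psi(\theta)=\log\E_1e^{\theta Z}\quad\text{is finite for some }\theta>1 .
\end{equation}
Since $\psi(-1)=0$, the function $\psi$ is smooth in a neighborhood of $[0,1]$. The Kullback-Leibler number is $I=\E_1Z=\psi'(0)\in(0,\infty)$.

The one-sided test with barrier $h\ge0$ stops at $\tau_h=\inf\{n\ge1:W_n\le-h\}$. Its in-control mean length $m_h=\E_0\tau_h$ is finite, because $\E_0e^{Z/2}<1$. A change of measure gives $\PP_1(\tau_h<\infty)=\E_0\ell_{\tau_h}\le e^{-h}$. Since $I>0$, we have $\beta=\PP_1(\tau_0=\infty)>0$. The search constant is
\begin{equation}\label{eq:b}
b=\frac{m_0}{\beta}=\exp\Big\{\sum_{n\ge1}\frac{\PP_0(W_n>0)+\PP_1(W_n\le0)}{n}\Big\}.
\end{equation}
The series follows from Spitzer's identities \citep[Chapter VIII]{siegmund} and is needed only for computation.

\section{Change-Point Detection with an Adaptive Number of Sensors}\label{sec:method}

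We describe the SaS algorithm in Subsection \ref{sub:method}, its tuning in Subsection \ref{sub:par}, and the main results in Subsection \ref{sub:theory}.

\subsection{Methodology Development}\label{sub:method}

Fix $\varepsilon\in(0,1/4)$, and put $h_\varepsilon=2\log(1/\varepsilon)$ and $w_j=1/\{j(j+1)\}$. Note that $\sum_{j\ge1}w_j=1$.

\subsubsection{Local Statistics}

A \emph{probe} with barrier $h$, opened on stream $k$ at time $u$, observes $X_{k,u},X_{k,u+1},\dots$ and ends as soon as the sum of their log-likelihood ratios is at most $-h$. Its value $\ell_{k,u,t}$ at time $t$ is the likelihood ratio of the observations that it has taken so far. The value stays constant after the probe ends.

A \emph{cohort} with parameters $(\pi,h)$, opened at time $u$, opens such a probe on each stream independently with probability $\pi$. Its score at time $t\ge u$ is
\begin{equation}\label{eq:score}
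M_{u,t}=\sum_{i=1}^{\lfloor\log_2K\rfloor+1}w_i\prod_{k\in\text{cohort}}\big(1-2^{-i}+2^{-i}\ell_{k,u,t}\big).
\end{equation}
When none of its probes is still running, the right side of \eqref{eq:score} is at most $1$. We then delete the cohort and set its score to $0$.

\subsubsection{Adaptive Sampling Policy}

Set $R_0=0$. At each time $t\ge1$, open a \emph{scout} cohort with parameters $(\pi_0,0)$ and a \emph{surge} cohort with parameters $(\pi_t,h_\varepsilon)$, where
\begin{equation}\label{eq:pi}
\pi_0=\frac{(1-\varepsilon)q}{m_0K},\qquad
\pi_t=\min\Big\{1,\frac{R_{t-1}}{x^*}\Big\},\qquad x^*=\frac{m_{h_\varepsilon}K}{\varepsilon q}.
\end{equation}
The layout $S_t$ consists of all streams that carry a running probe. Probes on the same stream share the observation.

\subsubsection{Global Decision}

After the observations at time $t$, compute the statistic $R_t$ below, and stop at time $T$:
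\begin{equation}\label{eq:R}
R_t=\frac12\sum_{u=1}^tw_{t-u+1}\big(M^{\rm scout}_{u,t}+M^{\rm surge}_{u,t}\big),
\qquad T=\inf\{t\ge1:R_t\ge\gamma\}.
\end{equation}
Like the Shiryaev-Roberts statistic, $R_t$ adds likelihood ratios over candidate change times. The weights keep its in-control mean at most $1$. For this reason we can afford a number of new probes proportional to $R_t$.

\subsection{Choice of Parameters}\label{sub:par}

\textbf{Choice of $\varepsilon$}: This is the only tuning parameter. It is the share of the budget set aside for surges. Theorem \ref{thm:main} loses a factor $(1-3\varepsilon)^{-2}$, while Theorem \ref{thm:log} holds for every fixed $\varepsilon$.

\textbf{A cap on the peak number of sensors}: In Theorem \ref{thm:log} we also allow the constraint $|S_t|\le Q$ for all $t$, where $q\le Q\le K$. The case $Q=K$ is our main model. For integer $q$, the case $Q=q$ is the fixed-number model of \citet{zhangmei}, since surplus observations can be ignored. If $Q<K$, we modify SaS in three ways:
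\begin{itemize}
\item every inclusion probability is truncated at $Q/(K\log^3K)$;
\item a cohort with more than $Q/(2\log^2K)$ probes is cancelled before it takes any observation;
\item each cohort is deleted, with its probes, after $\lfloor\log^2K\rfloor$ steps.
\end{itemize}
Then $|S_t|\le Q$ always. Should this make $\E_\infty T$ infinite, we replace $T$ by $\min(T,n)$ for an $n$ that keeps the ARL at least $\gamma$.

\subsection{Theoretical Properties}\label{sub:theory}

First, the algorithm meets both constraints.

\begin{theorem}[False Alarms and Sampling Cost]\label{thm:feasible}
The SaS algorithm, with or without a cap, satisfies \eqref{eq:feas}.
\end{theorem}

Second, we determine the minimax delay when there is no cap. Define
\begin{equation}\label{eq:Psi}
\Psi=\frac{bK}{qs}+\Delta+\frac{\log\gamma}{sI}.
\end{equation}

\begin{theorem}[Minimax Delay]\label{thm:main}
Assume \eqref{eq:moment}.
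\begin{enumerate}
\item[(a)] There is a constant $C=C(f_0,f_1,\varepsilon)$ such that, for all $K,s,q,\gamma$, the SaS algorithm has
\[
\DL\le(1-3\varepsilon)^{-2}\,\Psi+C\log(eK/s).
\]
\item[(b)] Along any sequence of $(K,s,q,\gamma)$ with $\Psi\to\infty$ and $\gamma qs/K\to\infty$, we have $\DL^*\ge(1-o(1))\Psi$. If in addition $s\to\infty$ or $K/(qs)=o(\Psi)$, then $\DP^*\ge(1-o(1))\Psi$.
\item[(c)] If $\Psi/\log(eK/s)\to\infty$ and $\gamma qs/K\to\infty$, then $\DL^*\sim\Psi$. Under either additional condition of (b), also $\DP^*\sim\Psi$.
\end{enumerate}
\end{theorem}

The terms of $\Psi$ correspond to three successive phases. The search for an affected stream runs at the in-control rate $q$. Next, evidence pays for more sensors, which produce more evidence. Finally, the change is confirmed at the rate $sI$ of a fully observed system. The lower bound shows that no procedure can save time, to first order, by overlapping these phases.

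Third, we treat delays of order $\log K$ or less. Following \citet{chan}, let $K\to\infty$ with
\begin{equation}\label{eq:scale}
s=K^{1-\delta+o(1)},\quad q=K^{\alpha+o(1)},\quad Q=K^{\omega+o(1)},\quad \log\gamma=K^{z+o(1)},\quad\gamma\ge K,
\end{equation}
where $0<\delta<1$, $0\le\alpha\le\omega\le1$ and $z\ge0$. Define
\begin{equation}\label{eq:F}
F(u)=\max\Big\{0,\ \sup_{0<\theta\le1}\frac{(1+\theta)\delta-u}{\psi(\theta)}\Big\}.
\end{equation}
This function is infinite for $u<\delta$, decreases strictly from $\delta/I$ to $0$ on $[\delta,2\delta]$, and vanishes for $u\ge2\delta$.

\begin{theorem}[Logarithmic and Bounded Delays]\label{thm:log}
Assume \eqref{eq:moment} and \eqref{eq:scale}. Let $D^*$ be the infimum of either $\DP$ or $\DL$ over feasible procedures with $|S_t|\le Q$, and let
\begin{equation}\label{eq:Xi}
\Xi=\min\big\{F(\alpha-z),\ F(\alpha)+F(\omega-z)\big\}\in[0,\infty].
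\end{equation}
\begin{enumerate}
\item[(a)] We have $\liminf D^*/\log K\ge\Xi$. If $\delta\notin\{\alpha,\alpha-z,\omega-z\}$, then $D^*/\log K\to\Xi$.
\item[(b)] If $\alpha-z>2\delta$, then $D^*\to1$. If $\alpha-z<2\delta<\min(\alpha,\omega-z)$, then $D^*\to2$.
\item[(c)] If $\omega-z<\delta$, then $D^*\ge K^{(\delta+z-\omega)/2-o(1)}$.
\end{enumerate}
For every fixed $\varepsilon$, the SaS algorithm attains the limits in (a) and (b).
\end{theorem}

The two entries in \eqref{eq:Xi} are two strategies. In the first, the ordinary $q$ sensors collect all the evidence needed for an alarm. In the second, they collect only enough to justify a surge, which takes time $F(\alpha)\log K$ whatever the value of $\gamma$. The surge then starts afresh at the peak rate and takes time $F(\omega-z)\log K$ whatever the value of $q$. No combination of the two is better to first order. With a fixed number of sensors, $\omega=\alpha$ and $\Xi=F(\alpha-z)$. So, away from the boundary exponents, varying the number of sensors improves the coefficient of $\log K$ exactly when $F(\alpha)+F(\omega-z)<F(\alpha-z)$.

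When $Q=K$, we have $\Xi=\infty$ exactly when $\alpha<\delta$ or $1-z<\delta$. In those cases $\Psi$ grows as a power of $K$, and Theorem \ref{thm:main}(c) applies. Thus, without a cap, the two theorems give the first-order minimax delay under both criteria throughout \eqref{eq:scale}, unless one of $\alpha$, $\alpha-z$, $1-z$ equals $\delta$ or $2\delta$.

Finally, we can say how many sensors are needed on average.

\begin{corollary}[Critical Budget]\label{cor:budget}
Assume \eqref{eq:moment} and \eqref{eq:scale}, with $Q=K$, $\delta>(1-z)/2$ and $\delta\ne1-z$. Put
\[
\alpha_c=\begin{cases}\min(2\delta,1)&\text{if }\delta<1-z,\\ (1-z)^+&\text{if }\delta>1-z.\end{cases}
\]
Under either criterion, consider the ratio of the minimax delay with budget $q$ to the minimax delay with all streams observed. It tends to $1$ if $\alpha>\alpha_c$, and its lower limit exceeds $1$ if $\alpha<\alpha_c$.
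\end{corollary}

\section{Gaussian Example}\label{sec:gauss}

Let $f_0=N(0,1)$ and $f_1=N(\mu,1)$ with $\mu>0$. Then $I=\mu^2/2$, $\psi(\theta)=I\theta(1+\theta)$, and $b=\exp\{2\sum_{n\ge1}n^{-1}\Phi(-\mu\sqrt n/2)\}$, where $\Phi$ is the standard normal distribution function. The maximization in \eqref{eq:F} gives
\[
F(u)=\frac{2}{\mu^2}\times\begin{cases}\big(\sqrt u-\sqrt{u-\delta}\,\big)^2&\text{if }\delta\le u\le4\delta/3,\\ \delta-u/2&\text{if }4\delta/3\le u\le2\delta.\end{cases}
\]
For $q=K$ we get $\Xi=F(1-z)$, which is the constant of \citet{chan}. His procedure, unlike ours, does not need to know $\mu$.

As an illustration, take $s\sim K^{0.7}$ and $\log\gamma\sim K^{0.5}$. Table \ref{tab} lists the minimax delays given by Theorem \ref{thm:log}. A varying number of sensors with average $K^{0.5}$ is far better than a fixed number $K^{0.65}$.

\begin{table}[ht]
\centering
\caption{Minimax delay for $\delta=0.3$ and $z=0.5$.}\label{tab}
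\begin{tabular}{lcc}
\hline
Budget $q$ & Fixed number of sensors & Adaptive number of sensors\\
\hline
$K^{0.5}$ & $\ge K^{0.15-o(1)}$ & $\sim0.2\,\mu^{-2}\log K$\\
$K^{0.65}$ & $\ge K^{0.075-o(1)}$ & $\sim0.1\,\mu^{-2}\log K$\\
$K$ & $\sim0.1\,\mu^{-2}\log K$ & $\sim0.1\,\mu^{-2}\log K$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Discussion}\label{sec:conc}

In the regimes covered by our theorems, the question of \citet{zhangmei} has a simple answer. One should spend almost all of the budget on short one-sided tests of randomly chosen streams, and use the rest to activate sensors in proportion to the current evidence of a change.

Some cases are not settled here. Theorem \ref{thm:main} does not give the sharp constant when $\Psi=O(\log(eK/s))$, and Theorem \ref{thm:log} fills this gap only under \eqref{eq:scale} and away from the boundary exponents. We do not identify the search constant under Pollak's criterion for bounded $s$. With a cap $Q<K$, we prove only lower bounds for polynomial delays. Our optimality results are asymptotic, and they do not address the conjectured optimality of TSSRP itself. Unknown post-change parameters, heterogeneous streams and dependent streams are natural next steps.

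\begin{thebibliography}{99}\small

\bibitem[Agarwal et al.(2017)]{agarwal} Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{Conference on Learning Theory}.

\bibitem[Assaf(1988)]{assaf} Assaf, D. (1988). A dynamic sampling approach for detecting a change in distribution. \emph{Ann. Statist.}, 16, 236--253.

\bibitem[Assaf and Ritov(1989)]{assafritov} Assaf, D. and Ritov, Y. (1989). Dynamic sampling procedures for detecting a change in the drift of Brownian motion: a non-Bayesian model. \emph{Ann. Statist.}, 17, 793--800.

\bibitem[Banerjee and Veeravalli(2014)]{banerjee} Banerjee, T. and Veeravalli, V. V. (2014). Data-efficient quickest outlying sequence detection in sensor networks. arXiv:1411.0183.

\bibitem[Chan(2017)]{chan} Chan, H. P. (2017). Optimal sequential detection in multi-stream data. \emph{Ann. Statist.}, 45, 2736--2763.

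\bibitem[Chaudhuri et al.(2024)]{chaudhuri} Chaudhuri, A., Fellouris, G., and Tajer, A. (2024). Round robin active sequential change detection for dependent multi-channel data. arXiv:2403.16297.

\bibitem[Doss and Zhu(2026)]{doss} Doss, C. R. and Zhu, Q. (2026). Active sampling for change-point detection. arXiv:2612.02773.

\bibitem[Gopalan et al.(2021)]{gopalan} Gopalan, A., Saligrama, V., and Lakshminarayanan, B. (2021). Bandit quickest changepoint detection. arXiv:2107.10492.

\bibitem[Halme and Koivunen(2026)]{halme} Halme, T. and Koivunen, V. (2026). Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008.

\bibitem[Lai et al.(2011)]{lai} Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G. (2011). Quickest search over multiple sequences. \emph{IEEE Trans. Inform. Theory}, 57, 5375--5386.

\bibitem[Liu et al.(2015)]{liu} Liu, K., Mei, Y., and Shi, J. (2015). An adaptive sampling strategy for online high-dimensional process monitoring. \emph{Technometrics}, 57, 305--319.

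\bibitem[Lorden(1971)]{lorden71} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42, 1897--1908.

\bibitem[Lorden(1977)]{lorden77} Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.}, 5, 1--21.

\bibitem[Mei(2010)]{mei} Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. \emph{Biometrika}, 97, 419--433.

\bibitem[Moustakides(1986)]{moustakides} Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14, 1379--1387.

\bibitem[Pollak(1985)]{pollak} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.}, 13, 206--227.

\bibitem[Premkumar and Kumar(2008)]{premkumar} Premkumar, K. and Kumar, A. (2008). Optimal sleep-wake scheduling for quickest intrusion detection using wireless sensor networks. \emph{IEEE INFOCOM}.

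\bibitem[Siegmund(1985)]{siegmund} Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

\bibitem[Xie and Siegmund(2013)]{xiesiegmund} Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. \emph{Ann. Statist.}, 41, 670--692.

\bibitem[Xu et al.(2021)]{xu} Xu, Q., Mei, Y., and Moustakides, G. V. (2021). Optimum multi-stream sequential change-point detection with sampling control. \emph{IEEE Trans. Inform. Theory}, 67, 7627--7636.

\bibitem[Yakir(1996)]{yakir} Yakir, B. (1996). Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm. \emph{Ann. Statist.}, 24, 2199--2214.

\bibitem[Zhang and Mei(2023)]{zhangmei} Zhang, W. and Mei, Y. (2023). Bandit change-point detection for real-time monitoring high-dimensional data under sampling control. \emph{Technometrics}, 65, 33--43. arXiv:2009.11891.

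\end{thebibliography}

\appendix
\section{Proofs}

In analyzing the algorithm, we let the cohorts and $R_t$ continue after the alarm. We often use $1/w_j\le2j^2$.

\subsection{Proof for Theorem \ref{thm:feasible}}

Work under $\PP_\infty$. Given $\cF_{u-1}$ and the membership of a cohort opened at time $u$, its probe values at time $t$ are independent with mean $1$. Hence $\E_\infty(M_{u,t}\mid\cF_{u-1})\le1$. For any stopping time $\sigma$ we have $\{\sigma\ge u\}\in\cF_{u-1}$, so
\begin{equation}\label{eq:sumR}
\E_\infty\sum_{t\le\sigma}R_t\le\sum_{u\ge1}\sum_{j\ge1}w_j\,\PP_\infty(\sigma\ge u)=\E_\infty\sigma .
\end{equation}
The number of observations up to time $\sigma$ is at most the total length of the probes opened up to time $\sigma$. By \eqref{eq:pi} and \eqref{eq:sumR},
\[
\E_\infty\sum_{t\le\sigma}|S_t|\le\E_\infty\sum_{u\le\sigma}\{(1-\varepsilon)q+\varepsilon qR_{u-1}\}\le q\,\E_\infty\sigma .
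\]
If $\E_\infty T<\infty$, then \eqref{eq:sumR} gives $\gamma\le\E_\infty R_T\le\E_\infty T$. These arguments also apply with a cap, where an infinite mean is handled by truncation.

It remains to show that $\E_\infty T<\infty$ without a cap. Take $\eta>0$ with $\PP_0(Z>\eta)>0$, and $j$ with $w_je^{\eta j}/8\ge\gamma$. With a positive probability that does not depend on the past, the next scout cohort has exactly one probe, and its first $j$ increments exceed $\eta$. This forces an alarm, so $T$ has a geometric tail. \qed

\subsection{The Evidence Collected by One Cohort}

In this subsection and the next, we work under $\PP_{\nu,A}$ with $|A|\ge s$. Let $i=\lfloor\log_2(1/p)\rfloor+1$ and $\bar p=2^{-i}$. We use only the $i$th term of \eqref{eq:score}. Note that
\begin{equation}\label{eq:pbar}
e^{-a}\le p/2\le\bar p\le\min(p,1/2),\qquad 1-\bar p\ge e^{-2p},\qquad w_iw_j/2\ge(20a^2j^2)^{-1}.
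\end{equation}
Put $g_j=\E_1\min(1,p\ell_j)$. With $c_1=\PP_1(W_n\ge nI/2\text{ for all }n)>0$, we have
\begin{equation}\label{eq:g}
g_j\ge\beta p\quad\text{for all }j\ge1,\qquad g_j\ge c_1\quad\text{for }j\ge2a/I .
\end{equation}

\begin{lemma}\label{lem:cohort}
There is $c_0=c_0(f_0,f_1)>0$ with the following property. If a cohort with parameters $(\pi,h)$ is opened at time $u\ge\nu$, and $n=\pi K$, then for all $j\ge1$ and $x\ge1$,
\[
\PP_{\nu,A}(R_{u+j-1}<x\mid\cF_{u-1})\le5aj\sqrt x\,\exp(-c_0\,np\,g_j).
\]
\end{lemma}

\begin{proof}
For a single stream, write $\ell=\ell_{\min(j,\tau_h)}$ and $V=1+\bar p(\ell-1)$. Put
\[
H=1-\E_0V^{1/2}=\tfrac12\E_0(V^{1/2}-1)^2 .
\]
Let $Y$ be the $i$th product in \eqref{eq:score} at time $u+j-1$, and let $p_A=|A|/K\ge\bar p$. Given $\cF_{u-1}$, the streams contribute independent factors to $Y$. Using $1+y\le e^y$ and $\E_1V^{-1/2}=\E_0\ell V^{-1/2}$, we get
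\[
\E_{\nu,A}(Y^{-1/2}\mid\cF_{u-1})\le\exp\Big(n\big[\E_0\{(1+p_A(\ell-1))V^{-1/2}\}-1\big]\Big)\le e^{-nH}.
\]
In the last step we replaced $p_A$ by $\bar p$. This is allowed because $\E_0(\ell-1)V^{-1/2}=\E_0(\ell-1)(V^{-1/2}-1)\le0$.

If $Y\ge20a^2j^2x$, then the right side of \eqref{eq:score} exceeds $1$, so the cohort has not been deleted, and $R_{u+j-1}\ge x$ by \eqref{eq:pbar}. By Markov's inequality, it now suffices to prove $H\ge c_0pg_j$.

Since $\beta>0$ and $W_n\to\infty$ under $\PP_1$, there is $\eta>0$ with $c_2=\PP_1(\inf_{n\ge1}W_n\ge\eta)>0$. On $\cE=\{W_1,\dots,W_j\ge\eta\}$ we have $\ell=\ell_j$ and $\ell-1\ge(1-e^{-\eta})\ell_j$. Also $(\sqrt{1+y}-1)^2\ge y\min(1,y)/6$ for $y\ge0$. So, for some $c_3=c_3(\eta)>0$,
\[
H\ge c_3\,p\,\E_0\{\ell_j\min(1,p\ell_j);\cE\}=c_3\,p\,\E_1\{\min(1,p\ell_j);\cE\}\ge c_2c_3\,p\,g_j .
\]
The last step is Harris's inequality: bounded nondecreasing functions of independent variables, here $Z_1,\dots,Z_j$, are nonnegatively correlated.
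\end{proof}

\subsection{Proof for Theorem \ref{thm:main}(a)}

Constants $C,C_1,C_2,C_3$ depend only on $f_0,f_1,\varepsilon$. Put $x_0=e^{C_1a}$ and $x_{r+1}=\exp(q\sqrt{x_r})$, where $C_1$ is fixed in Phase 2. Starting at time $\nu$, we divide time into rounds of three phases. Each phase uses only cohorts opened during that phase, and all bounds hold conditionally on the earlier history.

\medskip\noindent\emph{Phase 1: search.} We show that $R_t\ge x_0$ is reached in expected time at most
\begin{equation}\label{eq:search}
\frac{bK}{(1-\varepsilon)qs}+Ca .
\end{equation}
Suppose first that $qp\ge C_2a$. Apply Lemma \ref{lem:cohort} and \eqref{eq:g} to a scout cohort, with $n=(1-\varepsilon)q/m_0$ and $j=\lceil2a/I\rceil$. If $C_2$ is large enough given $C_1$, each block of $j$ steps ends with $R_t\ge x_0$ with probability at least $1/2$. The expected time is then at most $2j\le Ca$.

Now suppose that $qp<C_2a$. Wait for a scout cohort that contains an affected stream. Since $(1-\pi_0)^s\le1/(1+s\pi_0)$, the expected number of steps before its opening step is at most $1/(s\pi_0)$. Its size $N$ has mean at most $1+q$, as one sees by conditioning on its affected member of smallest index. Follow the probe on that stream, with log-likelihood ratio $W_j$, until it ends or
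\[
W_j\ge2\log j+y,\qquad\text{where } y=\log(20a^2x_0)+a+2pN .
\]
In the latter case \eqref{eq:pbar} gives $R_t\ge(20a^2j^2)^{-1}\,\bar p\,e^{W_j}(1-\bar p)^N\ge x_0$. This attempt succeeds with probability at least $\PP_1(\tau_0=\infty)=\beta$. Since $\PP_1(W_j<3Ij/4)$ decays geometrically and $2\log j\le Ij/2+C$, its expected length is at most $C(1+\E y)\le Ca$. Repeat until an attempt succeeds. The expected total time is at most $\beta^{-1}\{1/(s\pi_0)+Ca\}$, which gives \eqref{eq:search}.

\medskip\noindent\emph{Phase 2: escalation.} Suppose that $R_t\ge x_r$ and $x_r<x^*$. The surge cohort opened at time $t+1$ has $n\ge\varepsilon qx_r/m_{h_\varepsilon}$. Lemma \ref{lem:cohort} with $j=1$ and \eqref{eq:g} give
\[
\PP_{\nu,A}(R_{t+1}<x_{r+1}\mid\cF_t)\le5a\exp\Big(\frac{q\sqrt{x_r}}2-\frac{c_0\beta\varepsilon}{m_{h_\varepsilon}}\,p^2qx_r\Big).
\]
Since $p\ge e^{-a}$, we can fix $C_1$ so large that $x_0\ge256$, the sequence $x_r$ increases, the last bound is at most $e^{-\sqrt{x_r}}$, and $\sum_re^{-\sqrt{x_r}}\le\varepsilon$.

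The numbers $y_r=x_r^{1/4}\ge4$ satisfy $y_{r+1}\ge e^{qy_r}$. Thus $y_1\ge q$ and $\log^*x_r\ge\log^*q+r-1$ for $r\ge1$, so that $x_{\Delta+2}>\gamma$. With probability at least $1-\varepsilon$, therefore, $R_t$ reaches $\min(\gamma,x^*)$ within $\Delta+2$ steps. If it does not, the round fails. If it reaches $\gamma$, the round succeeds. Otherwise we go to Phase 3.

\medskip\noindent\emph{Phase 3: confirmation.} Since $R_t\ge x^*$, the next surge cohort contains all $K$ streams. Follow it for
\[
j=\Big\lceil\frac{L/s+C_3a}{(1-3\varepsilon)I}\Big\rceil
\]
steps. Fix $s$ affected streams. Call one of them bad if its probe has ended by then or its log-likelihood ratio is below $(1-\varepsilon)Ij$. For large $C_3$, each is bad with probability at most $e^{-h_\varepsilon}+\varepsilon^2=2\varepsilon^2$. By Markov's inequality, at most $\varepsilon s$ of them are bad with probability at least $1-2\varepsilon$.

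On that event, the $i$th product in \eqref{eq:score} is at least $(1-\bar p)^K\bar p^{\,s}\exp\{(1-\varepsilon)^2Ijs\}$. By \eqref{eq:pbar}, and for $C_3$ large,
\[
\log R_{t+j}\ge s\{(1-2\varepsilon)Ij-a-2\}-\log(20a^2j^2)\ge s\{(1-3\varepsilon)Ij-C_3a\}\ge L .
\]

\medskip
Each round thus has conditional expected length at most $(1-3\varepsilon)^{-1}\Psi+Ca$, and it produces an alarm with conditional probability at least $1-3\varepsilon$. The expected number of rounds is at most $(1-3\varepsilon)^{-1}$, and part (a) follows. \qed

\subsection{Three Lemmas for the Lower Bounds}

By a \emph{test} we mean a procedure that starts at time $1$ from a random initial state, independent of the data and of $A$. We put $S_t=\emptyset$ for $t>T$. We write $\PP_A$ for its law when the streams in $A$ are affected from time $1$, so that $\PP_\emptyset$ means no change. For a prior $\Pi$ on $A$, we write $\PP_\Pi$ for the mixture.

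The first lemma converts the average constraints \eqref{eq:feas} into constraints at each time. Take a feasible procedure and adapted weights $\chi_u\in[0,1]$ with $\chi_0=1$. Put
\[
G=\E_\infty\sum_{0\le u<T}\chi_u,\qquad\lambda=\E_\infty T/G\ge1 .
\]
Draw a time $u\ge0$, together with a history up to time $u$, from the probability measure $G^{-1}\chi_u\one\{T>u\}\,d\PP_\infty$. Continue the procedure from this history on new data, and relabel time $u+t$ as $t$. We call the result the \emph{derived test}.

\begin{lemma}\label{lem:reduce}
For every $t\ge1$, the derived test satisfies
\begin{equation}\label{eq:test}
\E_\emptyset|S_t|\le\lambda q,\qquad\PP_\emptyset(T=t)\le\lambda/\gamma .
\end{equation}
For $|A|\ge s$ it satisfies $\E_AT\le\DL$. If $\chi\equiv1$, then $\lambda=1$ and $\E_AT\le\DP$.
\end{lemma}

\begin{proof}
On the original clock, the two left sides in \eqref{eq:test} are at most
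\[
\frac1G\sum_{u\ge0}\E_\infty(|S_{u+t}|;T\ge u+t)\le\frac{q\,\E_\infty T}G
\quad\text{and}\quad
\frac1G\sum_{u\ge0}\PP_\infty(T=u+t)\le\frac1G\le\frac\lambda\gamma .
\]
Moreover, $\E_AT=G^{-1}\sum_u\E_\infty[\chi_u\one\{T>u\}\,\E_{u+1,A}(T-u\mid\cF_u)]\le\DL$. If $\chi\equiv1$, this is a weighted average of the numbers $\E_{u+1,A}(T-u\mid T>u)\le\DP$.
\end{proof}

The second lemma bounds the time that must pass after the evidence was last small. Measuring from this last time is what allows us to add the search time later.

\begin{lemma}\label{lem:late}
Let a test satisfy \eqref{eq:test}. Let $\Pi$ be supported on sets of size at most $s'$, where $s'\ge1$, and suppose that $d=\E_\Pi T<\infty$. Let $\Lambda_t$ be the likelihood ratio of $\PP_\Pi$ to $\PP_\emptyset$ on $\cF_t$. For $\Gamma\ge1$, put $\zeta=\max\{0\le t<T:\Lambda_t\le\Gamma\}$. Then, for $\theta\in(0,1]$ and $J=\psi(\theta)/\theta$,
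\[
\E_\Pi(T-\zeta)\ge\Delta+\frac{L-\log L}{s'J}-C_\theta\log(2\lambda\Gamma d),
\]
where $C_\theta$ depends only on $f_0,f_1,\theta$.
\end{lemma}

\begin{proof}
Put $n_t=\min(|S_t|,s')$. The ratio $\Lambda_t/\Lambda_{t-1}$ is the average of $\exp(\sum_{k\in A\cap S_t}Z_{k,t})$ under the posterior law of $A$ at time $t-1$. By Jensen's inequality,
\[
\E_\Pi\{(\Lambda_t/\Lambda_{t-1})^\theta\mid\cF_{t-1},S_t\}=\E_\emptyset\{(\Lambda_t/\Lambda_{t-1})^{1+\theta}\mid\cF_{t-1},S_t\}\le e^{\psi(\theta)n_t}.
\]
Also $\E_\Pi(|S_t|/\Lambda_{t-1})=\E_\emptyset|S_t|$ and $\E_\Pi(\one\{T=t\}/\Lambda_t)=\PP_\emptyset(T=t)$. By \eqref{eq:test}, the variable
\begin{align*}
\xi=1&+\sum_{t\ge1}w_t\Big(\frac{|S_t|}{\lambda q\Lambda_{t-1}}+\frac{\gamma\one\{T=t\}}{\lambda\Lambda_t}\Big)\\
&+\sum_{0\le u<t}w_{u+1}w_t\Big(\frac{\Lambda_t}{\Lambda_u}\Big)^\theta e^{-\psi(\theta)(n_{u+1}+\dots+n_t)}
\end{align*}
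therefore has $\E_\Pi\xi\le4$. Let $B=2(J+1)\lambda\Gamma(4\xi T^4)^{1/\theta}$. Jensen's inequality gives $\E_\Pi\log B\le C_\theta\log(2\lambda\Gamma d)$. Each term of $\xi$ is at most $\xi$, so on every path and for all $0\le u<t\le T$,
\begin{equation}\label{eq:path}
|S_t|\le Bq\Lambda_{t-1},\qquad\Lambda_t\le B\Lambda_u\,e^{J(n_{u+1}+\dots+n_t)},\qquad\gamma\le B\Lambda_T .
\end{equation}

Put $y_t=B^2q\max(1,\Lambda_t)$. For $t<T$, \eqref{eq:path} and $B\ge2(J+1)$ give
\[
\Lambda_{t+1}\le B\Lambda_t\,e^{JBq\Lambda_t}\le e^{(J+1)Bq\Lambda_t}\le e^{y_t/2}.
\]
Hence $y_{t+1}\le y_te^{y_t/2}\le e^{y_t}$, and $\log^*y_t$ grows by at most one per step. For $x,y\ge1$ we have $\log^*(xy)\le\log^*x+\log^*y+1$ and $\log^*x\le1+\log x$. Since $y_\zeta\le B^3q$, it follows that $\log^*y_\zeta\le\log^*q+3\log B+2$.

Let $\sigma$ be the first $t>\zeta$ with $\Lambda_t>L$ or $t=T$. In both cases $y_\sigma\ge L$, and $\log^*L=\log^*\gamma-1$. Therefore
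\[
\sigma-\zeta\ge\Delta-3-3\log B .
\]
Finally, $\Lambda_{\sigma-1}\le\max(\Gamma,L)\le BL$, so \eqref{eq:path} gives $\gamma\le B^3L\exp\{Js'(T-\sigma+1)\}$. Thus
\[
T-\sigma+1\ge\frac{L-\log L-3\log B}{s'J}.
\]
Add the last two displays and take expectations.
\end{proof}

The third lemma says, in effect, that ruling out one stream costs at least $b$ in-control observations, however they are arranged.

\begin{lemma}\label{lem:v}
For every $b'\in(0,b)$ there is a bounded function $v$ on $[0,\infty)$ such that $0\le v(x)\le x$, $v(x)=x$ for $x\le1$, and
\[
\E_0v(xe^Z)\ge v(x)-1/b'\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
For $\rho\in(0,1]$, let $Y_\rho=\sup_{n\ge0}\rho^n/\ell_n\in[1,\infty)$ under $\PP_1$, and put $v_\rho(x)=\E_1\min(x,Y_\rho)$. Then $0\le v_\rho(x)\le x$, with $v_\rho(x)=x$ for $x\le1$. For $\rho<1$ we have $v_\rho\le\E_1Y_\rho\le1/(1-\rho)$.

Take $Z$ independent of $Y_\rho$. Under $\PP_1$, the variable $Y_\rho$ has the same law as $\max(1,\rho e^{-Z}Y_\rho)$. A change of measure gives $\E_0v_\rho(xe^Z)=\E_1\min(x,e^{-Z}Y_\rho)$. Now
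\[
\min\{x,\max(1,\rho y)\}-\min(x,y)\le(1-y)^+,
\]
with equality if $\rho=1$ and $x\ge1$. Consequently
\[
v_\rho(x)-\E_0v_\rho(xe^Z)\le\kappa_\rho:=\E_1(1-e^{-Z}Y_\rho)^+,
\]
again with equality if $\rho=1$ and $x\ge1$. As $\rho\uparrow1$ we have $Y_\rho\uparrow Y_1$, so $\kappa_\rho\to\kappa_1$. It remains to show that $\kappa_1=1/b$.

By the equality case, $v_1(\ell_n)+\kappa_1n$ stopped at $\tau_0$ is a $\PP_0$-martingale starting at $1$. Also
\[
\E_0\{v_1(\ell_n);\tau_0>n\}\le\E_1\{v_1(\ell_n)/\ell_n\}\to0,
\]
because $v_1(x)/x$ is at most $1$ and tends to $0$ as $x\to\infty$. Hence $1=\E_0\ell_{\tau_0}+\kappa_1m_0=1-\beta+\kappa_1m_0$, as required.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}(b) and (c)}

The assumptions $\Psi\to\infty$ and $\gamma pq\to\infty$ force $\gamma\to\infty$, so $\log L=o(L)$. Consider any sequence of feasible procedures. We may assume that the delay under study is at most $\Psi$. Fix $\theta\in(0,1]$ and $b'<b$. Let $v$ be given by Lemma \ref{lem:v}, and put $\bar v=\sup v\ge1$. We apply Lemma \ref{lem:late} with $\Gamma=\Psi$.

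\medskip\noindent\emph{Lorden's criterion.} By averaging over all sets of size $s$, we find one such set $A$ with
\[
\E_\infty\sum_{t\le T}|S_t\cap A|\le pq\,\E_\infty T .
\]
Put $r_t=\exp(\sum_{k\in S_t\cap A}Z_{k,t})$. Define a CUSUM statistic and weights by
\[
U_0=\chi_0=1,\qquad U_t=\max(1,U_{t-1}r_t),\qquad\chi_t=U_t-U_{t-1}r_t\in[0,1].
\]
Since $v$ is the identity on $[0,1]$, we have $v(U_t)=v(U_{t-1}r_t)+\chi_t$. Applying Lemma \ref{lem:v} once for each stream in $S_t\cap A$ gives
\[
\E_\infty\{v(U_t)-v(U_{t-1})-\chi_t\mid\cF_{t-1},S_t\}\ge-|S_t\cap A|/b' .
\]
Summing over $t\le T$ yields $G\le\bar v+pq\,\E_\infty T/b'$. Thus $1/\lambda\le\bar v/\gamma+pq/b'$, and
\begin{equation}\label{eq:lambda}
\lambda\ge(1-o(1))\,b'/(pq).
\end{equation}

Consider the derived test for these weights, carrying the process $U$ along with it. By induction, $U_t=\sum_{u=0}^t\chi_u\,r_{u+1}\cdots r_t$ on the original clock. A change of measure therefore gives
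\[
\E_A\sum_{0\le t<T}\frac1{U_t}
=\frac1G\sum_{u\ge0}\sum_{t\ge u}\E_\infty\Big(\frac{\chi_u\,r_{u+1}\cdots r_t}{U_t};\,T>t\Big)=\frac{\E_\infty T}G=\lambda,
\]
where the left side refers to the test. Let $\Pi$ be the point mass at $A$. On the clock of the test, $U_t\ge\max(1,\Lambda_t)$, so $U_t>\Psi$ for $\zeta<t<T$. Hence
\[
d=\E_AT=\lambda+\E_A\sum_{0\le t<T}\Big(1-\frac1{U_t}\Big)\ge\lambda+\Big(1-\frac1\Psi\Big)\E_A(T-\zeta-1).
\]
In particular $\lambda\le d\le\DL\le\Psi$, so the error term in Lemma \ref{lem:late} is $O(\log\Psi)$. With \eqref{eq:lambda}, we obtain
\[
\DL\ge\frac{b'}{pq}+\Delta+\frac L{sJ}-o(\Psi).
\]
Now let $b'\uparrow b$ and $\theta\downarrow0$, so that $J\downarrow I$.

\medskip\noindent\emph{Pollak's criterion.} Use the derived test with $\chi\equiv1$. If $1/(pq)=o(\Psi)$, then Lemma \ref{lem:late} for a point mass on a set of size $s$ already gives the claim. Passing to subsequences, we may therefore assume that $s\to\infty$ and $pq\to0$. In particular $p\to0$.

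Fix $\eta\in(0,1)$. Let $\tilde\Pi$ put each stream in $A$ independently with probability $\tilde p=(1+\eta)p$. Let $\Pi$ be $\tilde\Pi$ conditioned on $s\le|A|\le(1+2\eta)s$. Since $s\to\infty$, the total variation distance between these priors tends to $0$.

Fix $x>0$, and put $t=\lfloor x/(pq)\rfloor$ and $N=\sum_{u\le t}|S_u|$. By \eqref{eq:test}, $\E_\emptyset N\le x/p$. Let $\ell^{(k)}$ be the likelihood ratio of the observations taken from stream $k$ up to time $t$. At most $N$ of these differ from $1$. The likelihood ratio of $\PP_{\tilde\Pi}$ to $\PP_\emptyset$ on $\cF_t$ is $\tilde\Lambda=\prod_k\{1+\tilde p(\ell^{(k)}-1)\}$. Using $v(y)\le y$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
\[
\log\tilde\Lambda\ge\tilde p\sum_k\{v(\ell^{(k)})-1\}-\tilde p^{\,2}\bar v^2N .
\]
Under $\PP_\emptyset$, each observation changes the sum by an amount with conditional mean at least $-1/b'$ and conditional variance at most $\bar v^2$. So the sum is at least $-N/b'$ plus a martingale term whose second moment is at most $\bar v^2\E_\emptyset N$. Since $\tilde p^{\,2}\E_\emptyset N\to0$,
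\begin{equation}\label{eq:LRlow}
\log\tilde\Lambda\ge-\tilde pN/b'-o_{\PP_\emptyset}(1).
\end{equation}

The event $\cE=\{T>t,\ \Lambda_t\le\Psi\}$ implies $\zeta\ge t$, and $\PP_\emptyset(\cE^c)\le t/\gamma+1/\Psi\to0$. By \eqref{eq:LRlow} and Jensen's inequality,
\[
\PP_\Pi(\zeta\ge t)\ge\E_\emptyset(\tilde\Lambda;\cE)-o(1)\ge\E_\emptyset e^{-\tilde pN/b'}-o(1)\ge e^{-(1+\eta)x/b'}-o(1).
\]
We have $pq\,(\E_\Pi\zeta+1)=\int_0^\infty\PP_\Pi(\zeta\ge\lfloor x/(pq)\rfloor)\,dx$. Fatou's lemma thus gives $\liminf pq\,\E_\Pi\zeta\ge b'/(1+\eta)$. Adding the bound of Lemma \ref{lem:late}, with $s'=(1+2\eta)s$, yields
\[
\DP\ge\E_\Pi T\ge\frac{b'}{(1+\eta)pq}+\Delta+\frac L{(1+2\eta)sJ}-o(\Psi).
\]
Letting $\eta\downarrow0$, $\theta\downarrow0$ and $b'\uparrow b$ completes the proof of (b).

Part (c) follows from (a), (b) and Theorem \ref{thm:feasible}, since $\varepsilon$ is arbitrary. \qed

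\subsection{Proofs for Theorem \ref{thm:log} and Corollary \ref{cor:budget}}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:log}]
We first claim that if $u>\delta$, $x>F(u)$ and $j=\lceil x\log K\rceil$, then
\begin{equation}\label{eq:ld}
K^upg_j\ge K^\eta\qquad\text{for some $\eta>0$ and all large $K$.}
\end{equation}
Let $\theta$ minimize $x\psi(\theta)-\theta\delta$ over $[0,1]$, and put $y=x\psi'(\theta)-\delta$. Then $y\ge0$ if $\theta=0$, $y\le0$ if $\theta=1$, and $y=0$ otherwise. In every case $\min(0,y)=\theta y$. Tilt the $\PP_1$-law of each increment by $e^{\theta Z-\psi(\theta)}$, and write $\E^\theta$ for the resulting expectation. Under the tilted law, $W_j/\log K\to x\psi'(\theta)$ in probability. Hence
\begin{align*}
g_j&=e^{j\psi(\theta)}\,\E^\theta\{e^{-\theta W_j}\min(1,p\ell_j)\}\\
&\ge K^{x\psi(\theta)-\theta x\psi'(\theta)+\min(0,y)-o(1)}=K^{x\psi(\theta)-\theta\delta-o(1)}.
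\end{align*}
The number $u-(1+\theta)\delta+x\psi(\theta)$ is positive: for $\theta>0$ because $x>F(u)$, and for $\theta=0$ because $u>\delta$. This proves \eqref{eq:ld}. If $u>2\delta$, then \eqref{eq:ld} also holds with $j=1$, by \eqref{eq:g}.

With or without a cap, a scout cohort has $n=K^{\alpha+o(1)}$, and a surge cohort opened when $R_{t-1}\ge x^*$ has $n=K^{\omega+o(1)}$. With a cap, a cohort is cancelled with probability at most $2/\log K$. For $j=O(\log K)$, Lemma \ref{lem:cohort} then holds after adding this amount to its right side. By that lemma and \eqref{eq:ld}, each of the following events has conditional probability $1-o(1)$, uniformly in $A$ and in the past, for a cohort opened after the change.
\begin{itemize}
\item If $\alpha-z>\delta$ and $x>F(\alpha-z)$, a scout cohort gives $R_t\ge\gamma$ after $\lceil x\log K\rceil$ steps.
\item If $\alpha>\delta$ and $x>F(\alpha)$, a scout cohort gives $R_t\ge x^*$ after $\lceil x\log K\rceil$ steps. Here we use $\log x^*=O(\log K)$.
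\item If $\omega-z>\delta$ and $x>F(\omega-z)$, a surge cohort opened when $R_{t-1}\ge x^*$ gives an alarm within $\lceil x\log K\rceil$ steps.
\end{itemize}
In each case one step suffices if the relevant exponent exceeds $2\delta$. Use the first event, or the second followed by the third, and start again after a failure. The expected number of trials is $1+o(1)$. If $\Xi<\infty$ and $\delta\notin\{\alpha,\alpha-z,\omega-z\}$, the strict inequalities needed for the better route hold, and so $\DL\le(\Xi+o(1))\log K$. The one-step versions give the upper bounds in (b).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:log}]
Use the derived test with $\chi\equiv1$, which inherits the cap. Let $\Pi$ put each stream in $A$ independently with probability $2p$. Then $\Pi(|A|\ge s)\to1$. By Lemma \ref{lem:reduce}, the relation $\PP_\Pi(T\le t)\to0$ implies $\DP\ge(1-o(1))(t+1)$.

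We represent the data by independent infinite \emph{lists}. Under $\PP_\emptyset$, each list is an i.i.d.\ sample from $f_0$. Under $\PP_\Pi$, it is an i.i.d.\ sample from $f_1$ with probability $2p$, and from $f_0$ otherwise. The $k$th distinct stream to be observed, with ties broken by index, reads its successive observations from the $k$th list. This reproduces the law of the test, because the status of a stream not yet observed is independent of the past.

Let $\KL_j$ be the Kullback-Leibler divergence of $\PP_\Pi$ from $\PP_\emptyset$ for the first $j$ entries of one list. With $\varphi(y)=(1+y)\log(1+y)-y$, we have $\KL_j=\E_0\varphi(2p(\ell_j-1))$. For $\theta\in(0,1]$ we have $\varphi(y)\le C_\theta|y|^{1+\theta}$ on $[-1,\infty)$, and $\E_0|\ell_j-1|^{1+\theta}\le2e^{j\psi(\theta)}$. This and the convexity of the divergence give, respectively,
\begin{equation}\label{eq:KL}
\KL_j\le C'_\theta\,p^{1+\theta}e^{j\psi(\theta)},\qquad\KL_j\le2pjI .
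\end{equation}
By \eqref{eq:F}, it follows that
\begin{equation}\label{eq:KLsmall}
K^u\,\KL_{\lfloor x\log K\rfloor}=O(K^{-\eta})\ \text{ for some }\eta>0,\qquad\text{if }x=0\text{ or }0<x<F(u).
\end{equation}
Suppose that an event $\cE\subseteq\{T\le t\}$ is determined by the initial state, the random numbers, and a fixed collection of entries with total divergence $\mathcal K$. Since $\PP_\emptyset(\cE)\le t/\gamma$, the data processing inequality gives
\begin{equation}\label{eq:fano}
\PP_\Pi(\cE)\log(\gamma/t)\le\mathcal K+\log2 .
\end{equation}

\emph{Part (a).} Let $0<x<\Xi$. Write $x=x'+x''$ with $x',x''\ge0$, where $x'$ is zero or less than $F(\alpha)$, and $x''$ is zero or less than $F(\omega-z)$. Put
\[
t'=\lfloor x'\log K\rfloor,\qquad t''=\lfloor x''\log K\rfloor,\qquad t=t'+t'',\qquad n=\lceil q\log^2K\rceil .
\]
Let $\cE_0$ be the event that at most $n$ distinct streams are observed up to time $t'$. By \eqref{eq:test}, $\PP_\emptyset(\cE_0^c)\le qt'/n\to0$. To decide whether $\cE_0$ occurs, we run the test until time $t'$ or until it asks for list $n+1$. This uses only the first $t'$ entries of the first $n$ lists. Their divergence is $n\KL_{t'}$, which tends to $0$ by \eqref{eq:KLsmall}. Pinsker's inequality then gives $\PP_\Pi(\cE_0^c)\to0$.

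On $\cE_0$, every list after the $n$th is first read after time $t'$, and at most $Qt$ lists are read by time $t$. So the event $\cE_0\cap\{T\le t\}$ depends only on the first $t$ entries of the first $n$ lists and the first $t''$ entries of the next $Qt$ lists. Since $x<F(\alpha-z)$, \eqref{eq:KLsmall} shows that their divergence is
\[
n\KL_t+Qt\,\KL_{t''}=o(L).
\]
As $\gamma\ge K$, we have $\log(\gamma/t)\sim L\to\infty$. Now \eqref{eq:fano} gives $\PP_\Pi(\cE_0\cap\{T\le t\})\to0$. Hence $\PP_\Pi(T\le t)\to0$ and $\liminf\DP/\log K\ge x$.

\emph{Part (b).} The delay is always at least $1$. Suppose that $\alpha-z<2\delta$, and keep $n$ as above. The layout $S_1$ is chosen before any data are seen, so $\PP_\Pi(|S_1|>n)\le q/n\to0$. The event $\{|S_1|\le n,\ T=1\}$ depends on entries with divergence $n\KL_1=O(np^2)=o(L)$. By \eqref{eq:fano}, $\PP_\Pi(T=1)\to0$, and so $\DP\ge2-o(1)$.

\emph{Part (c).} Let $t=\lfloor K^y\rfloor$ with $0<y<(\delta+z-\omega)/2$. The event $\{T\le t\}$ depends only on the first $t$ entries of the first $Qt$ lists. By \eqref{eq:KL}, their divergence is at most $2IpQt^2=o(L)$. Also $\log(\gamma/t)\ge L/2$ for large $K$. This is clear for $z>0$, and for $z=0$ it follows from $y<1/2$ and $\gamma\ge K$. So \eqref{eq:fano} gives $\PP_\Pi(T\le t)\to0$.
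\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
Full observation is the case $q=K$. If $\delta>1-z$, then $L/s$ grows as a power of $K$, while $\Delta=O(\log K)$. By Theorem \ref{thm:main}(c), the ratio is asymptotic to $1+bIK/(qL)$. This tends to $1$ if $\alpha>1-z$, and to infinity if $\alpha<1-z$.

If $\delta<1-z<2\delta$, Theorem \ref{thm:log} shows that the fully observed delay is asymptotic to $F(1-z)\log K$, with $0<F(1-z)<\infty$. For $\alpha>2\delta$ we have $F(\alpha)=0$, and the second route in the upper bound attains this value. For $\alpha<\min(2\delta,1)$ we have $F(\alpha)>0$ and $F(\alpha-z)>F(1-z)$. Then $\Xi>F(1-z)$, and the lower bound in Theorem \ref{thm:log}(a) completes the proof.
\end{proof}

\end{document}
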